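\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\Mq}{\mathcal{M}_q}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pv}{\mathsf{p}}

\title{Optimal Two-Sample Testing Using Pairwise Distances:\\
One Location Family for Each Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the location families for which the energy two-sample test with distance $|z-z'|^q$ is optimal in the sense of Bahadur. For each exponent $0<q<2$ and each dimension $d$, exactly one positive continuous density with a finite $q$-th moment generates such a family, up to location and scale. For $q=d=1$ it is the logistic density. Against any fixed shift in this family, the permutation test reaches a prescribed power with only a bounded number of observations more than the Neyman--Pearson test that knows both distributions, uniformly in the significance level. In every other family, its $p$-value is too large by an exponential factor at almost every shift. Finally, we show that two related tests have no such family: the maximum mean discrepancy with a translation invariant kernel, such as the Gaussian kernel, is suboptimal against all shifts, and the distance covariance is suboptimal in linear regression models.
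\end{abstract}

\section{Introduction}

The energy test compares two samples through their average pairwise distances \citep{BF04,SR13}. \citet{SGSF12} showed that its statistic is a maximum mean discrepancy (MMD), that is, a distance between embeddings of distributions in a reproducing kernel Hilbert space (RKHS) \citep{Gretton12}. They placed it in a family of tests given by the semimetrics $|z-z'|^q$, $0<q\le2$. In their experiments the best exponent changed from one problem to the next, and the customary choice $q=1$ was often beaten. This suggests reversing the question: \emph{for which distributions is a given exponent the right one?} At $q=2$ the statistic is the squared difference of the sample means, whose optimality against Gaussian shifts is classical \citep{LS49}. That test detects only differences in mean. For $q<2$ the test is consistent against all alternatives with a finite $q$-th moment, and one might expect it to pay for this in every location family.

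The existing theory does not settle the matter. In statistics, \citet{BF10} computed approximate Bahadur efficiencies of distance-based tests at particular alternatives. \citet[Chapter 6]{Nikitin95} characterized the distributions for which the classical distribution-free tests on the line are locally optimal, meaning optimal as the shift tends to zero. Our question is modelled on his. In machine learning, \citet{RRPSW15} showed that energy and Gaussian kernel tests are both asymptotically optimal for mean differences under spherical covariances, when the dimension tends to infinity. At a fixed level, a large class of bounded kernels attains the optimal Type II error exponent at every alternative \citep{ZCCY21}, as does every smooth divergence on a finite alphabet \citep{HRK26}, so that criterion does not select a kernel. For the decay of the $p$-value, which is our criterion, \citet{Ramdas26} attains the optimal exponent at every alternative by aggregating a growing collection of predictors. This determines the $p$-value up to a factor $e^{o(N)}$, where $N$ is the sample size, and it concerns a different test.

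We show that each exponent has exactly one location family of its own. It is generated by the unique density, up to translation, for which $\log f(z)+\E_{Z\sim f}|z-Z|^q$ is constant. There are three main conclusions. First, against any shift in this family, small or large, the energy test is optimal well beyond the exponent: no valid $p$-value is smaller than its $p$-value by more than a factor $O_P(1)$. Consistency against all alternatives therefore costs only a bounded number of observations. For comparison, the corresponding cost for likelihood ratio tests in multiparameter exponential families is typically of order $\log N$ \citep{Kallenberg81}. Second, in all other location families the loss is exponential, so each exponent strictly outperforms every other one in its own family. Third, neither translation invariant kernels nor the distance covariance share this property.

Section \ref{sec:def} recalls distance kernels and Bahadur efficiency. Section \ref{sec:matched} introduces the distribution attached to each exponent, together with a sharp inequality between energy distance and relative entropy. The results on two-sample testing are in Section \ref{sec:two}, and the result on independence testing is in Section \ref{sec:indep}. Proofs are collected in the Appendix.

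\section{Definitions and Notation}\label{sec:def}

We first fix notation for kernels and embeddings, and then describe how tests will be compared. Throughout, $d\ge1$ and $0<q<2$. We write $|\cdot|$ for the Euclidean norm, $\KL$ for relative entropy, and $\Mq$ for the set of probability measures on $\R^d$ with a finite $q$-th moment. If $Z\sim P$ has density $f$, then $P_\theta$ and $f_\theta$ denote the law and the density of $Z+\theta$.

\subsection{Distance Kernels}

Let $k$ be a continuous kernel on $\R^d$, with RKHS $\HH$ and feature map $\varphi(z)=k(\cdot,z)$. The embedding of a signed measure $\nu$ is $\mu(\nu)=\int\varphi\,d\nu$, and the MMD is $\gamma(P,Q)=\|\mu(P)-\mu(Q)\|$. The function $h=\mu(P)-\mu(Q)$ is called the \emph{witness}. Unless another kernel is named, $k$ is the distance kernel
\[
k_q(z,z')=\tfrac12\left(|z|^q+|z'|^q-|z-z'|^q\right)
\]
of \citet{SGSF12}. Then $\varphi(0)=0$ and $\|\varphi(z)-\varphi(z')\|^2=|z-z'|^q$, and $2\gamma^2$ is the energy distance with exponent $q$. This distance separates the elements of $\Mq$ \citep{SR13}. Hence $\mu$ is injective on signed measures with total mass zero and a finite $q$-th moment.

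For $P\in\Mq$ and independent $Z,Z'\sim P$, put $U_P(z)=\E|z-Z|^q$ and $W(P)=\E|Z-Z'|^q$. Expanding the squared norms gives
\begin{equation}\label{eq:U}
\tfrac12W(P)=\E\|\varphi(Z)-\mu(P)\|^2,\qquad
U_P(z)=\|\varphi(z)-\mu(P)\|^2+\tfrac12W(P).
\end{equation}
In particular, the witness of $(P,Q)$ satisfies
\begin{equation}\label{eq:witness}
2h=U_Q-U_P+\text{const}.
\end{equation}

\subsection{Permutation Tests and Efficiency}

Fix a rational $\lambda\in(0,1)$, and let $N$ run through the positive integers for which $m=\lambda N$ is an integer. Put $n=N-m$. We observe independent $\mathbf Z=(Z_1,\dots,Z_N)$, the first $m$ drawn from $P$ and the rest from $Q$. We denote their joint law by $\PP$. The test statistic and its permutation $p$-value are
\[
T=\frac{mn}{N}\|\hat h\|^2,\qquad
\hat h=\frac1m\sum_{i\le m}\varphi(Z_i)-\frac1n\sum_{i>m}\varphi(Z_i),\qquad
\pv_N=\frac1{N!}\sum_\sigma\mathbf 1\{T(\sigma\mathbf Z)\ge T(\mathbf Z)\}.
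\]
The test rejects at level $\alpha$ if $\pv_N\le\alpha$. For $k=k_q$ we call it the \emph{energy test}. A statistic $\pv'_N\ge0$ is a \emph{valid $p$-value} if, under every null distribution, $\pv'_N\le\alpha$ has probability at most $\alpha$ for all $\alpha$. The permutation $p$-value is valid. Its competitors will be allowed to depend on the true alternative $(P,Q)$.

Let $M=\lambda P+(1-\lambda)Q$, let $\PP_0=M^{\otimes N}$, and let $\Lambda=\log(d\PP/d\PP_0)$. Then $\E\Lambda=NJ$, where
\[
J=J(P,Q)=\lambda\,\KL(P\|M)+(1-\lambda)\,\KL(Q\|M).
\]
A change of measure shows that, for every valid $p$-value and every $\epsilon>0$,
\begin{equation}\label{eq:BR}
\PP\bigl(\pv'_N\le e^{-N(J+\epsilon)}\bigr)\le\PP\bigl(\Lambda>N(J+\epsilon/2)\bigr)+e^{-N\epsilon/2}\longrightarrow0.
\end{equation}
This is the bound of Bahadur and Raghavachari \citep[see][]{Bahadur71}. The exponent $J$ is attained by $\pv_N^*=\min(1,e^{-\Lambda})$. To see that $\pv^*_N$ is valid, put $\eta=\lambda\,dP/dM$ and $a=\int\eta\,dR$. The mean of $e^\Lambda$ under $R^{\otimes N}$ is then $(a/\lambda)^m((1-a)/(1-\lambda))^n\le1$ \citep[cf.][Theorem 2.3]{Ramdas26}.

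\begin{defn}
(\textbf{Efficiency}) A test with $p$-value $\pv_N$ is \emph{Bahadur efficient} at $(P,Q)$ if $-N^{-1}\log\pv_N\to J$ in probability. It is \emph{exponentially suboptimal} if there are valid $p$-values $\pv'_N$ and a constant $c>0$ such that $\PP(\pv_N\ge e^{cN}\pv'_N)\to1$.
\end{defn}

By \eqref{eq:BR}, an exponentially suboptimal test is not Bahadur efficient.

\section{Matched Distributions}\label{sec:matched}

\begin{defn}
(\textbf{Matched distribution}) A measure $P\in\Mq$ is \emph{matched} to the exponent $q$ if it has a density $f$ with
\begin{equation}\label{eq:matched}
\log f+U_P=\text{const}.
\end{equation}
\end{defn}

By \eqref{eq:U}, this says that $f(z)\propto\exp(-\|\varphi(z)-\mu(P)\|^2)$. Thus $f$ has a Gaussian form in feature space, centred at its own embedding. It follows that $f$ is positive, continuous and bounded, with $-\log f(z)\sim|z|^q$ as $|z|\to\infty$. The next theorem is proved in Appendix \ref{app:matched}.

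\begin{thm}\label{thm:matched}
There is exactly one distribution $P^{(q)}$ on $\R^d$ that is matched to $q$ and has mean zero. Its density is a strictly decreasing function of $|z|$. For every $R\in\Mq$,
\begin{equation}\label{eq:sharp}
\gamma^2(R,P^{(q)})\le\KL(R\|P^{(q)}),
\end{equation}
with equality if and only if $R$ is a translate of $P^{(q)}$.
\end{thm}

\begin{example}
Let $d=q=1$, and let $F$ be the distribution function of $P$. Since $U_P'=2F-1$, equation \eqref{eq:matched} reads $(\log f)'=1-2F$. The solution is the logistic distribution $F(z)=1/(1+e^{-z})$. Inequality \eqref{eq:sharp} becomes $\int(F_R-F)^2\,dz\le\KL(R\|P)$, and for $R=P_\theta$ both sides equal $\theta\coth(\theta/2)-2$.
\end{example}

Equation \eqref{eq:matched} also describes the steady states of an aggregation--diffusion equation, and parts of Theorem \ref{thm:matched} are known in other forms. The logistic distribution maximizes entropy for a given Gini mean difference \citep{Hosking07}. For $q\ge1$, uniqueness follows from the displacement convexity of \citet{McCann97}. For $d=1$, see \citet{CCH17}, whose transport argument we use, and \citet{LL25}. The limit $q\to0$ of \eqref{eq:sharp} corresponds to the logarithmic Hardy--Littlewood--Sobolev inequality \citep{CL92}. We do not know a reference for uniqueness when $d\ge2$ and $q<1$; the general theorem of \citet{DYY22} requires degenerate diffusion. We treat this case by showing that the interaction is convex in the logarithms of the radii.

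\section{Two-Sample Testing}\label{sec:two}

We now show that the energy test is optimal against shifts of the matched distribution, and then that it is optimal in no other location family.

\subsection{Optimality of the Energy Test}

Let $\beta_N(\alpha)=\PP(\pv_N\le\alpha)$ be the power of the energy test. Let $\beta^*_N(\alpha)$ be the power of the Neyman--Pearson test of $\PP_0$ against $\PP$ at level $\alpha$. Since $\PP_0$ is a null distribution, no two-sample test of level $\alpha$ has power above $\beta_N^*(\alpha)$. We write $\operatorname{Var}\Lambda=Ns^2$, and $\Phi$ for the standard normal distribution function.

\begin{thm}\label{thm:main}
Let $P$ be obtained from $P^{(q)}$ by a translation and a dilation, and let $Q=P_\theta$ with $\theta\ne0$. Then the energy test is Bahadur efficient at $(P,Q)$. Moreover:
\begin{enumerate}
\item We have $-\log\pv_N=\Lambda+\frac12\log N+O_P(1)$. For every sequence of valid $p$-values, $\pv_N/\pv_N'=O_P(1)$.
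\item Uniformly in $\alpha\in(0,1)$, both $\beta_N(\alpha)$ and $\beta_N^*(\alpha)$ are equal to
\[
\Phi\left(\frac{NJ+\frac12\log N+\log\alpha}{s\sqrt N}\right)+O(N^{-1/2}).
\]
\item For each $\beta\in(0,1)$ there is a number $r$, independent of $\alpha$ and $N$, such that $\beta^*_N(\alpha)\ge\beta$ implies $\beta_{N'}(\alpha)\ge\beta$ for all $N'\ge N+r$.
\end{enumerate}
\end{thm}

The proof is in Appendices \ref{app:tail} and \ref{app:main}. It starts from an exact identity. By \eqref{eq:witness} and \eqref{eq:matched}, the log-likelihood ratio between any two translates of $P^{(q)}$ is twice their witness plus a constant. This gives
\begin{equation}\label{eq:decomp}
T=\Lambda+\Delta+(\text{a symmetric function of }\mathbf Z),\qquad
\Delta=\frac{mn}N\|\hat h-h\|^2.
\end{equation}
The remainder $\Delta$ is of order one at the observed labelling, but it is of order $N$ at most other labellings. These could overtake the observed one and inflate the $p$-value. Inequality \eqref{eq:sharp} rules this out on the exponential scale. A spectral gap, which comes from the injectivity of the embedding, then reduces the loss to a bounded factor.

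\begin{rem}
The constants depend on $q$, $d$, $\lambda$ and the standardized shift. As usual in Bahadur's theory, the alternative is fixed, the levels of interest are small, and the full permutation distribution is used. We make no claim about a fixed level and shifts of order $N^{-1/2}$.
\end{rem}

\subsection{Other Distributions and Other Kernels}

The relation between the witness and the likelihood ratio is also necessary, whatever the kernel. The remaining results are proved in Appendix \ref{app:converse}.

\begin{prop}\label{prop:witness}
Let $k$ be any continuous kernel. Let $P,Q$ have positive continuous densities $f,g$, with $\int k(z,z)\,dM(z)<\infty$ and witness $h\ne0$. Unless $\log(f/g)=ah+b$ for some real $a,b$, the permutation test with kernel $k$ is exponentially suboptimal at $(P,Q)$.
\end{prop}

\begin{thm}\label{thm:converse}
Let $P\in\Mq$ have a positive continuous density, and suppose that $P$ is not obtained from $P^{(q)}$ by a translation and a dilation. Then the energy test is exponentially suboptimal at $(P,P_\theta)$ for all $\theta$ outside a proper closed subgroup of $\R^d$. In particular, this holds for almost every $\theta$.
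\end{thm}

The distributions $P^{(q)}$ have different tail exponents, so no two are related by translation and dilation. Theorems \ref{thm:main} and \ref{thm:converse} thus show that, at almost every shift of $P^{(q)}$, the exponent $q$ yields exponentially smaller $p$-values than any given $q'\ne q$ in $(0,2)$. For the kernels most used in machine learning, there is no optimal family at all.

\begin{thm}\label{thm:bounded}
Let $k(z,z')=\kappa(z-z')$ be a continuous characteristic kernel, and let $P$ have a positive continuous density. The permutation test with kernel $k$ is exponentially suboptimal at $(P,P_\theta)$ for every $\theta\neq0$. The same holds for the Gaussian kernel whose bandwidth is the median pairwise distance in the pooled sample.
\end{thm}

\section{Independence Testing}\label{sec:indep}

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)\in\R^d\times\R^{d'}$. Let $\varphi$ and $\psi$ be the feature maps of $k_q$ on the two spaces. The distance covariance with exponent $q$ vanishes exactly under independence \citep{SRB07}. By \citet{SGSF12}, it is a constant multiple of the Hilbert--Schmidt norm of
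\[
C_{XY}=\E[\varphi(X)\otimes\psi(Y)]-\E\varphi(X)\otimes\E\psi(Y).
\]
The associated test permutes the $Y_i$ in the empirical version of this norm. Valid $p$-values and exponential suboptimality are defined as before, with independence as the null hypothesis. The bound \eqref{eq:BR} holds with the mutual information in place of $J$.

When one variable is a sample label, this statistic is a multiple of $\|\hat h\|$, and Theorem \ref{thm:main} applies. It is natural to ask whether some noise distribution gives optimality for a continuous covariate as well. In linear models the answer is no.

\begin{thm}\label{thm:dcov}
Let $Y=BX+\varepsilon$, where $B\ne0$ is a matrix, and $X$ and $\varepsilon$ are independent with positive continuous densities. Suppose that $X$ and $Y$ have finite $q$-th moments and finite mutual information. Then the distance covariance permutation test with exponent $q$ is exponentially suboptimal.
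\end{thm}

\section{Conclusion}

Each exponent of the energy test corresponds to one noise distribution, as the $t$-test corresponds to the Gaussian. For the usual exponent on the line, that distribution is the logistic. Against its shifts, the test matches the Neyman--Pearson test up to a bounded number of observations, although it uses neither the scale of the noise nor the size or direction of the shift. The matched densities have tails $\exp(-(1+o(1))|z|^q)$, which suggests smaller exponents for heavier-tailed noise. How much efficiency a mismatched exponent can lose in the worst case remains to be determined.

\appendix
\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $N$ or $\alpha$.

\subsection{Existence and Uniqueness of Matched Distributions}\label{app:matched}

\begin{proof}
(\textbf{Theorem \ref{thm:matched}}) For $P\in\Mq$ with density $f$, define
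\[
\FF(P)=\int f\log f+\tfrac12W(P),
\]
and put $\FF(P)=\infty$ if there is no density. This functional is translation invariant.

\emph{Step 1: $\FF$ has a minimizer, and every minimizer is matched.}
Since $W(P)=\int U_P\,dP$, we can translate any $P$ so that $\E|Z|^q\le W(P)$. Relative entropy with respect to the density proportional to $e^{-|z|^q/4}$ is nonnegative, so after this translation $\FF(P)\ge\frac14\E|Z|^q-C$. Hence there is a minimizing sequence that has bounded $q$-th moments and converges weakly to an element of $\Mq$. The functional $W$ is weakly lower semicontinuous. Also, up to a constant, $\int f\log f=\KL(P\|R_0)-\E|Z|^{q/2}$, where $R_0$ has density proportional to $\exp(-|z|^{q/2})$. The first term is weakly lower semicontinuous, and the second converges by uniform integrability. The limit is therefore a minimizer.

Let $P$ be any minimizer, put $a=\mu(P)$, and let $R$ have density $e^{-\|\varphi-a\|^2}/c_a$. The mean minimizes the expected squared distance, so \eqref{eq:U} gives
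\[
\FF(R)\le-\log c_a=\FF(P)-\KL(P\|R).
\]
Thus $P=R$, and $P$ is matched.

\emph{Step 2: every matched density $f$ is radial and strictly decreasing about its mean.}
We use moving planes in integral form, as in \citet{CLO06} and \citet{AL22}. Fix a unit vector $e$. For $r\in\R$, let $s_r(x)=x\cdot e-r$, let $\Omega_r=\{s_r>0\}$, and let $x^r=x-2s_r(x)e$. Put $w_r(x)=\log f(x)-\log f(x^r)$. By \eqref{eq:matched},
\begin{equation}\label{eq:planes}
w_r(x)=\int_{\Omega_r}\bigl(|x^r-y|^q-|x-y|^q\bigr)\bigl(f(y)-f(y^r)\bigr)\,dy.
\end{equation}
For $x,y\in\Omega_r$ we have $|x^r-y|^2=|x-y|^2+4s_r(x)s_r(y)$. The first factor is therefore positive and at most $(4s_r(x)s_r(y))^{q/2}$. The second is at most $f(y)w_r^+(y)$. Hence, on $\Omega_r$,
\[
w_r^+\le2^qs_r^{q/2}a_r,\qquad a_r=\int_{\Omega_r}s_r^{q/2}w_r^+f<\infty.
\]
Multiplying by $s_r^{q/2}f$ and integrating over $\Omega_r\cap\{w_r>0\}$ gives
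\[
a_r\le b_ra_r,\qquad b_r=2^q\int_{\Omega_r\cap\{w_r>0\}}s_r^qf.
\]
So $w_r\le0$ on $\Omega_r$ whenever $b_r<1$, and in particular for all large $r$.

Let $r_0$ be the infimum of those $r$ such that $w_{r'}\le0$ on $\Omega_{r'}$ for all $r'\ge r$. It is finite, because $w_r\le0$ on $\Omega_r$ implies $P(\Omega_r)\le\frac12$. By continuity and \eqref{eq:planes}, for each $r\ge r_0$ either $w_r\equiv0$ or $w_r<0$ throughout $\Omega_r$. If the latter held at $r_0$, dominated convergence would give $b_r\to0$ as $r\to r_0$, contradicting the definition of $r_0$. So $f$ is symmetric in the hyperplane $\{x\cdot e=r_0\}$, which must contain the mean. For $r>r_0$ the hyperplane misses the mean, and hence $w_r<0$ on $\Omega_r$. Since $e$ is arbitrary, the claim follows.

In the next two steps, $P$ and $\tilde P$ are matched distributions with mean zero and densities $f$ and $\tilde f$. We label them so that $\FF(\tilde P)\le\FF(P)$.

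\emph{Step 3: uniqueness for $d=1$.}
Integrate $f'=-U_P'f$ over $(-\infty,z)$. The contribution of pairs $x,y<z$ cancels by antisymmetry, which leaves
\begin{equation}\label{eq:stress}
f(z)=q\iint_{x<z<y}(y-x)^{q-1}f(x)f(y)\,dx\,dy.
\end{equation}
All integrals converge absolutely, as $f$ is bounded and has all moments. Let $\tau$ be the increasing $C^1$ map that carries $P$ to $\tilde P$. Then $\log\tau'=\log f-\log\tilde f\circ\tau$ is $P$-integrable, and
\[
\int\tilde f\log\tilde f-\int f\log f=-\int f\log\tau'.
\]
Put $\rho(x,y)=(\tau(y)-\tau(x))/(y-x)$. By Jensen's inequality, $\int_x^y\log\tau'\le(y-x)\log\rho(x,y)$ for $x<y$. Together with \eqref{eq:stress} and Fubini's theorem, this gives
\[
\FF(\tilde P)-\FF(P)\ge\iint_{x<y}(y-x)^q\bigl(\rho^q-1-q\log\rho\bigr)f(x)f(y)\,dx\,dy.
\]
The integrand is positive unless $\rho=1$. So $\tau$ is a translation, and $\tilde P=P$.

\emph{Step 4: uniqueness for $d\ge2$.}
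Let $\omega$ be uniform on the unit sphere, and define the symmetric function
\[
K(t,u)=\E|e^t\omega-e^ue_1|^q,\qquad t,u\in\R.
\]
We claim that $K$ is jointly convex. Put $\zeta=\omega_1+i\omega_2$ and, for $z_1,z_2\in\mathbb C$,
\[
\Psi(z_1,z_2)=\E\bigl(|z_1\zeta-z_2|^2+(1-|\zeta|^2)|z_1|^2\bigr)^{q/2}.
\]
A positive power of the norm of a holomorphic map is plurisubharmonic, so $\Psi$ is plurisubharmonic. The law of $\zeta$ is rotation invariant, so $\Psi(e^{w_1},e^{w_2})=K(\operatorname{Re}w_1,\operatorname{Re}w_2)$. A plurisubharmonic function that depends only on the real parts of its arguments is convex, which proves the claim. (This is the argument behind Hardy's convexity theorem.) The function $K$ is smooth off the diagonal. Being convex and nonnegative, it satisfies
\[
|\partial_1K(t,u)|\le\max_\pm K(t\pm1,u)\le C(e^{qt}+e^{qu}).
\]

By Step 2, $P$ is determined by the density $p$ of $\log|Z|$, and $p(t)\propto e^{dt}f(e^te_1)$. Up to a constant depending only on $d$,
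\[
\FF(P)=\int p\log p-d\int t\,p(t)\,dt+\frac12\iint K(t,u)p(t)p(u)\,dt\,du.
\]
Differentiating \eqref{eq:matched} gives
\begin{equation}\label{eq:radial}
p'(t)/p(t)=d-\int\partial_1K(t,u)p(u)\,du.
\end{equation}
Let $\tau$ be the increasing $C^1$ map that carries $p$ to the corresponding density $\tilde p$, and put $v(t)=\tau(t)-t$. Both $v$ and $p'/p$ belong to $L^2(p)$. By convexity and \eqref{eq:radial}, replacing $p$ by $\tilde p$ raises the last term of $\FF$ by at least $d\int vp-\int vp'$. Therefore
\[
\FF(\tilde P)-\FF(P)\ge-\int p\log\tau'-\int vp'=\int(\tau'-1-\log\tau')\,p.
\]
The integration by parts is justified because $v'\ge-1$, and because the integrable function $vp$ tends to zero along sequences going to $\pm\infty$. It follows that $\tau'\equiv1$, so $\tilde P$ is a dilate of $P$. Both log-densities are asymptotic to $-|z|^q$, and hence $\tilde P=P$.

\emph{Step 5: the inequality.}
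We have shown that the minimizers of $\FF$ are exactly the translates of $P=P^{(q)}$. For $R\in\Mq$ with density $g$, equation \eqref{eq:matched} gives
\[
\KL(R\|P)=\int g\log g-\int f\log f+\int U_P\,dR-W(P).
\]
Also $\gamma^2(R,P)=\int U_P\,dR-\frac12W(P)-\frac12W(R)$. Subtracting, we obtain $\KL(R\|P)-\gamma^2(R,P)=\FF(R)-\FF(P)$. This proves \eqref{eq:sharp} and identifies the cases of equality.
\end{proof}

\subsection{A Tail Bound under the Null Hypothesis}\label{app:tail}

Translating and dilating all observations does not change $\pv_N$. In this subsection and the next we may therefore take $P=P^{(q)}$, with density $f$, and $Q=P_\theta$. By translation invariance, \eqref{eq:sharp} also holds with $Q$ in place of $P^{(q)}$. Since $\|\varphi(z)\|=|z|^{q/2}$, all exponential moments of $\|\varphi\|$ are finite under $P$ and $Q$. We use three standard results.

\begin{enumerate}
\item[(a)] \emph{The Kolmogorov--Rogozin inequality} \citep{Rogozin61}. Suppose that a sum of independent real random variables has $r$ terms, each of which gives mass at most $1-c$ to every interval of length $b>0$. Then the sum gives mass at most $C(b,c)/\sqrt r$ to every interval of length $2$.

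\item[(b)] \emph{Bernstein's inequality in Hilbert space} \citep{PS86}. If the $\zeta_i$ are independent and centred, and $\sum_i\E\|\zeta_i\|^j\le\frac12j!\,vL^{j-2}$ for all $j\ge2$, then $\PP(\|\sum_i\zeta_i\|\ge t)\le2\exp(-t^2/(2v+2Lt))$.

\item[(c)] \emph{Cram\'er's theorem in a separable Banach space} \citep[Section 5]{DV76}. If all exponential moments of $\|\varphi\|$ are finite under $P$, the empirical embeddings of samples from $P$ satisfy the large deviation principle. The rate function is $I_P(a)=\inf\{\KL(R\|P):\mu(R)=a\}$, and it has compact sublevel sets.
\end{enumerate}
In (c), a finite infimum is attained, because the sublevel sets of $\KL(\cdot\|P)$ are weakly compact and $\mu$ is continuous on them. In our case these sets lie in $\Mq$, since $e^{|z|^q/2}$ is $P$-integrable.

We first verify \eqref{eq:decomp}. Put $\ell=\log(f/f_\theta)$, so that $\ell=2h+\text{const}$. Up to symmetric functions of $\mathbf Z$, we have $\Lambda=\sum_{i\le m}\ell(Z_i)=2\sum_{i\le m}h(Z_i)$. On the other hand,
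\[
T-\Delta=\frac{mn}N\bigl(2\langle\hat h,h\rangle-\|h\|^2\bigr)
=2\sum_{i\le m}h(Z_i)-2\lambda\sum_{i\le N}h(Z_i)-\frac{mn}N\|h\|^2,
\]
as required.

Write $\Delta=\|V\|^2$, where $V=\sqrt{mn/N}\,(\hat h-h)$. Under $\PP$, the covariance operator of $V$ is $\Sigma=(1-\lambda)C_P+\lambda C_Q$. Here $C_P$ and $C_Q$ are the covariance operators of $\varphi$ under $P$ and $Q$, and both are trace class.

\begin{lem}\label{lem:gap}
The operator norm of $\Sigma$ is strictly less than $\frac12$.
\end{lem}

\begin{proof}
Apply \eqref{eq:sharp} to $R=(1+\epsilon u)P$, with $u$ bounded and centred, and let $\epsilon\to0$. This gives $\|\int u\varphi\,dP\|^2\le\frac12\int u^2\,dP$. So the map $u\mapsto\int u\,(\varphi-\mu(P))\,dP$ from $L^2(P)$ to $\HH$ has squared norm at most $\frac12$. Its product with its adjoint is $C_P$, and hence $\|C_P\|\le\frac12$. Likewise $\|C_Q\|\le\frac12$.

Suppose that $\|\Sigma\|=\frac12$. By compactness there is $g\ne0$ in $\HH$ with $C_Pg=C_Qg=g/2$. Let $a=\int g\,dP$ and $b=\int g\,dQ$. Then $C_Pg=\mu((g-a)P)$ and $C_Qg=\mu((g-b)Q)$. By injectivity of $\mu$ and continuity,
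\[
(g-a)f=(g-b)f_\theta\quad\text{on }\R^d.
\]
By Theorem \ref{thm:matched}, the set $\{f=f_\theta\}$ is a hyperplane. Evaluating at one of its points gives $a=b$. Then $g=a$ off the hyperplane, so $C_Pg=0$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:joint}
There are $\kappa>1$ and $\delta>0$ such that, for $0\le t\le\delta\sqrt N$ and every interval $I$ of length $2$,
\[
\PP(\|V\|\ge t,\ \Lambda\in I)\le CN^{-1/2}e^{-\kappa t^2}.
\]
\end{lem}

\begin{proof}
We have $V=N^{-1/2}\sum_i\xi_i$, where $\xi_i$ is a centred function of $Z_i$ and $\E e^{\|\xi_i\|}\le C$. For a set $S$ of indices, let $V_S=N^{-1/2}\sum_{i\in S}\xi_i$. Its covariance is at most $\Sigma$. Let $\Pi$ be an orthogonal projection with $\operatorname{tr}(\Pi\Sigma)\le v$, where $v>0$. Since $\E\|\xi_i\|^j\le Cj!$, result (b) gives a constant $L_v$, independent of $S$ and $N$, such that
\begin{equation}\label{eq:bern}
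\PP(\|\Pi V_S\|\ge t)\le2\exp\left(-\frac{t^2}{2v+2L_vt/\sqrt N}\right).
\end{equation}

By Lemma \ref{lem:gap}, we can choose $\epsilon\in(0,1)$ with $(1-\epsilon)^4>2\|\Sigma\|$. Choose a projection $\Pi_0$ of finite rank whose complement satisfies $\operatorname{tr}(\Pi_0^\perp\Sigma)\le\epsilon^2/4$. Choose finitely many unit vectors $g_j$ such that $\max_j\langle g_j,x\rangle\ge(1-\epsilon)\|\Pi_0x\|$ for all $x$. If $\|V_S\|\ge t$, then either $\|\Pi_0^\perp V_S\|\ge\epsilon t$ or $\langle g_j,V_S\rangle\ge(1-\epsilon)^2t$ for some $j$. Apply \eqref{eq:bern} with $v=\epsilon^2/4$ in the first case and with $v=\|\Sigma\|$ in the second. For sufficiently small $\delta$, we obtain $\kappa_0>1$ such that
\begin{equation}\label{eq:VS}
\PP(\|V_S\|\ge t)\le Ce^{-\kappa_0t^2}\qquad\text{for all }S\text{ and }0\le t\le\delta\sqrt N.
\end{equation}

Now fix an integer $n_0$ with $\kappa:=\kappa_0(1-1/n_0)^2>1$. We may assume $m\ge n_0$. Partition the indices into blocks $S_1,\dots,S_{n_0}$, each containing at least $\lfloor m/n_0\rfloor$ indices of the first sample. Since $\sum_jV_{S_j^c}=(n_0-1)V$, the event $\|V\|\ge t$ forces $\|V_{S_j^c}\|\ge(1-1/n_0)t$ for some $j$. The variable $\Lambda$ is a sum of independent terms, and its first $m$ terms have a common nondegenerate law. By (a), the probability that $\Lambda\in I$, given the observations outside $S_j$, is at most $C/\sqrt N$. Multiply this by the bound from \eqref{eq:VS}, and sum over $j$.
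\end{proof}

Let $G$ be the event that $\sum_i|Z_i|^q\le C_0N$ and that at least $c_0N$ observations lie in the unit ball. It is invariant under permutations. By Chebyshev's inequality, we can fix $c_0$ and $C_0$ so that $\PP(G^c)\le C/N$.

\begin{prop}\label{prop:tail}
For all real $u$, we have $\PP_0(\Lambda+\Delta\ge u,\ G)\le CN^{-1/2}e^{-u}$.
\end{prop}

\begin{proof}
Let $\nu$ be the restriction to $G$ of the measure $e^{\Lambda+\Delta}\,d\PP_0=e^\Delta\,d\PP$, and let $A_u=\{u\le\Lambda+\Delta<u+1\}$. The probability in question is at most $\sum_{j\ge0}e^{-u-j}\nu(A_{u+j})$. It is thus enough to show that $\nu(A_u)\le C/\sqrt N$ for all $u$. As in Laplace's method \citep[cf.][]{Bolthausen86}, we treat the dominant regions separately. Let $\delta$ be as in Lemma \ref{lem:joint}.

\emph{The region $\|\hat h-h\|<\delta$.} Here $\Delta\le\delta^2N$. Splitting according to the integer part of $\Delta$, we bound the contribution by
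\[
\sum_{0\le j\le\delta^2N}e^{j+1}\,\PP\bigl(\|V\|^2\ge j,\ |\Lambda-(u-j)|\le1\bigr)
\le\frac C{\sqrt N}\sum_{j\ge0}e^{-(\kappa-1)j}.
\]

\emph{The region $\|\hat h+h\|<\delta$, if $\lambda=\frac12$.} Exchanging the two samples sends $\hat h$ to $-\hat h$. It preserves $\PP_0$, $G$ and $T$, and by \eqref{eq:decomp} it also preserves $\Lambda+\Delta$. This region therefore contributes as much as the first.

\emph{The remainder.} Let $(a,b)$ be the empirical embeddings of the two samples. On the rest of $G$ they lie in a fixed closed bounded set $\mathcal C\subset\HH^2$ on which $a-b\ne h$, and on which also $a-b\ne-h$ if $\lambda=\frac12$. We have $\Delta=ND(a,b)$, where
\[
D(a,b)=\lambda\|a-\mu(P)\|^2+(1-\lambda)\|b-\mu(Q)\|^2-\|\lambda a+(1-\lambda)b-\mu(M)\|^2.
\]
By (c) and independence, $(a,b)$ satisfies the large deviation principle under $\PP$, with speed $N$ and rate function $I(a,b)=\lambda I_P(a)+(1-\lambda)I_Q(b)$. By Theorem \ref{thm:matched}, $D\le I$. Equality requires $a=\mu(P_x)$ and $b=\mu(P_y)$ for some $x,y$ with $\lambda P_x+(1-\lambda)P_y=M$.

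The characteristic function of $P$ does not vanish near the origin, and trigonometric polynomials are analytic. The last equation therefore implies
\[
\lambda\delta_x+(1-\lambda)\delta_y=\lambda\delta_0+(1-\lambda)\delta_\theta.
\]
Hence $(x,y)=(0,\theta)$, or else $\lambda=\frac12$ and $(x,y)=(\theta,0)$. Neither case occurs in $\mathcal C$. The function $D$ is continuous and bounded on $\mathcal C$, and $I$ has compact sublevel sets, so $\sup_{\mathcal C}(D-I)<0$. The upper bound in Varadhan's lemma \citep[Section 4.3]{DZ98} gives
\[
\limsup_{N\to\infty}\frac1N\log\E\bigl[e^{ND(a,b)};\ (a,b)\in\mathcal C\bigr]\le\sup_{\mathcal C}(D-I).
\]
So the remainder has $\nu$-measure at most $Ce^{-cN}$.
\end{proof}

\subsection{Proof of Optimality}\label{app:main}

\begin{proof}
(\textbf{Theorem \ref{thm:main}}) We transfer Proposition \ref{prop:tail} to the permutation distribution, and then deduce the three statements.

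\emph{Step 1: symmetric functions.}
Recall that $\eta=\lambda\,dP/dM$. For fixed $\mathbf z$, let $B_i$ be independent Bernoulli variables with means $\eta(z_i)$. Then
\[
\frac1{N!}\sum_\sigma e^{\Lambda(\sigma\mathbf z)}
=\frac{\Pr(\sum_iB_i=m)}{\binom Nm\lambda^m(1-\lambda)^n}.
\]
The denominator is at least $c/\sqrt N$ by Stirling's formula. On $G$ the numerator is at most $C/\sqrt N$ by (a), because $\eta$ is bounded away from $0$ and $1$ on the unit ball. Since $\PP_0$ is exchangeable, every nonnegative symmetric function $Y$ of $\mathbf Z$ satisfies $\E[Y;G]\le C\,\E_0[Y;G]$. We apply this to
\[
\bar F(u)=\frac1{N!}\sum_\sigma\mathbf 1\{(\Lambda+\Delta)(\sigma\mathbf Z)\ge u\}.
\]
By Proposition \ref{prop:tail},
\begin{equation}\label{eq:Fbar}
\E[\bar F(u);G]\le CN^{-1/2}e^{-u}.
\end{equation}
Moreover, \eqref{eq:decomp} and $\Delta\ge0$ give $\pv_N=\bar F(\Lambda+\Delta)\le\bar F(\Lambda)$.

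\emph{Step 2: the conditional law of $\Lambda$.}
Let $\mathcal G$ be the $\sigma$-field generated by the unordered pairs $\{Z_i,Z_{m+i}\}$, $i\le\min(m,n)$, and by the unpaired observations. Every symmetric function is $\mathcal G$-measurable. Given $\mathcal G$, the orders within the pairs are independent. The contribution of pair $i$ to $\Lambda$ takes two values at distance $D_i=|\ell(Z_i)-\ell(Z_{m+i})|$, with probabilities in the ratio $e^{D_i}:1$.

As $\ell$ is not constant, there is $b>0$ with $\PP(b\le D_1\le1/b)>0$. For small $c_1>0$, let $G'\in\mathcal G$ be the event that at least $c_1N$ of the $D_i$ lie in $[b,1/b]$. It has probability at least $1-C/N$. On $G'$, result (a) gives $\PP(u\le\Lambda<u+1\mid\mathcal G)\le C/\sqrt N$ for all $u$. With \eqref{eq:Fbar} and Markov's inequality, we obtain for all $u\in\R$ and $y>0$
\begin{equation}\label{eq:key}
\PP(u\le\Lambda<u+1,\ \pv_N>y,\ G\cap G')\le\frac C{\sqrt N}\,\PP(\bar F(u)>y,\ G)\le\frac{Ce^{-u}}{yN}.
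\end{equation}

\emph{Step 3: the first statement.}
For $L\ge1$, cover $[NJ-L\sqrt N,NJ+L\sqrt N]$ by at most $CL\sqrt N$ intervals $[u,u+1)$. On each, use \eqref{eq:key} with $y=te^{-u-1}/\sqrt N$. Together with Chebyshev's inequality, this gives
\[
\PP\bigl(\sqrt Ne^\Lambda\pv_N>t\bigr)\le CL/t+s^2/L^2+C/N.
\]
So $\sqrt Ne^\Lambda\pv_N=O_P(1)$. For any valid $\pv_N'$, a change of measure gives
\[
\PP\bigl(u\le\Lambda<u+1,\ \pv_N'\le e^{-u}/(t\sqrt N)\bigr)\le e/(t\sqrt N).
\]
Summing over the same intervals yields $\PP(\sqrt Ne^\Lambda\pv'_N\le1/t)\le CL/t+s^2/L^2$. Thus $(\sqrt Ne^\Lambda\pv_N')^{-1}=O_P(1)$, and this applies in particular to $\pv_N'=\pv_N$. The first statement follows. So does Bahadur efficiency, as $\Lambda/N\to J$.

\emph{Step 4: the second statement.}
Put $a=-\log(\alpha\sqrt N)$. Since $d\PP\le e^a\,d\PP_0$ on $\{\Lambda<a\}$,
\[
\beta_N(\alpha)\le\beta_N^*(\alpha)\le\PP(\Lambda\ge a)+e^a\alpha=\PP(\Lambda\ge a)+N^{-1/2}.
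\]
Summing \eqref{eq:key} with $y=\alpha$ over $u=a,a+1,\dots$ gives
\[
\PP(\Lambda\ge a)-\beta_N(\alpha)\le\PP(\Lambda\ge a,\ \pv_N>\alpha)\le\frac CN+\frac{Ce^{-a}}{\alpha N}\le\frac C{\sqrt N}.
\]
The terms of $\Lambda$ are bounded in absolute value by $C(1+|Z_i|^{q/2})$, so they have finite third moments, and $s>0$. The Berry--Esseen theorem, applied to $\PP(\Lambda\ge a)$, completes this step.

\emph{Step 5: the third statement.}
Let $x_\beta=\Phi^{-1}(\beta)$ and $g(N)=NJ+\frac12\log N-sx_\beta\sqrt N$. By the second statement, there are $C_1$ and an admissible sample size $N_0$ such that, for $N\ge N_0$ and all $\alpha$,
\[
\beta^*_N(\alpha)\ge\beta\ \Longrightarrow\ g(N)+\log\alpha\ge-C_1,\qquad
g(N)+\log\alpha\ge C_1\ \Longrightarrow\ \beta_N(\alpha)\ge\beta.
\]
Now $g(N+j)-g(N)\ge jJ-s|x_\beta|\sqrt j$. As $J>0$, this exceeds $2C_1$ for all $j\ge r_0$, where $r_0$ does not depend on $N$. For $N<N_0$ we have $\beta_N^*(\alpha)\le\beta_{N_0}^*(\alpha)$. Hence $r=r_0+N_0$ has the required property.
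\end{proof}

\subsection{Proofs of Suboptimality}\label{app:converse}

\begin{proof}
(\textbf{Proposition \ref{prop:witness}}) The witness is not constant, because $\int h\,d(P-Q)=\|h\|^2>0$. So the continuous functions $1$, $h$ and $\log(f/g)$ are linearly independent. There is therefore a continuous, compactly supported $u$ with
\[
\int u=0,\qquad\int uh>0,\qquad\int u\log(f/g)<0.
\]
For small $\epsilon>0$, let $P'$ and $Q'$ have densities $f+\epsilon u/\lambda$ and $g-\epsilon u/(1-\lambda)$. Their mixture is again $M$. At $\epsilon=0$, the derivative of $\gamma^2(P',Q')$ is $2\int uh/(\lambda(1-\lambda))$, and that of $J(P',Q')$ is $\int u\log(f/g)$. We can thus fix $\epsilon$ so that
\[
\gamma(P',Q')>\gamma(P,Q),\qquad J(P',Q')<J(P,Q).
\]

Draw an independent data set $\mathbf Z'$ from $(P',Q')$. The empirical measures of $(\varphi(Z_i))_{i\le N}$ and $(\varphi(Z_i'))_{i\le N}$ converge weakly to the same law on $\HH$, and their second moments converge to the second moment of that law. Their quadratic Wasserstein distance therefore tends to zero in probability. In other words, $\mathbf Z'$ has a reordering $\mathbf Z''$ with $N^{-1}\sum_i\|\varphi(Z_i)-\varphi(Z_i'')\|^2\to0$. By the Cauchy--Schwarz inequality,
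\begin{equation}\label{eq:couple}
\max_\sigma\bigl|\,\|\hat h(\sigma\mathbf Z)\|-\|\hat h(\sigma\mathbf Z'')\|\,\bigr|\longrightarrow0\quad\text{in probability}.
\end{equation}
Also, $\|\hat h(\mathbf Z)\|\to\gamma(P,Q)$ and $\|\hat h(\mathbf Z')\|\to\gamma(P',Q')$. With probability tending to one, every $\sigma$ with $\|\hat h(\sigma\mathbf Z'')\|\ge\|\hat h(\mathbf Z')\|$ thus satisfies $\|\hat h(\sigma\mathbf Z)\|\ge\|\hat h(\mathbf Z)\|$. On that event, $\pv_N(\mathbf Z)\ge\pv_N(\mathbf Z')$.

Choose $J_1$ strictly between $J(P',Q')$ and $J(P,Q)$. By \eqref{eq:BR} for $(P',Q')$, we have $\pv_N(\mathbf Z)\ge e^{-NJ_1}$ with probability tending to one. The valid $p$-value $\pv_N^*$ has the larger exponent $J(P,Q)$, which proves the claim.
\end{proof}

\begin{proof}
(\textbf{Theorem \ref{thm:converse}}) Write $U=U_P$ and $\nabla_\theta v=v-v(\cdot-\theta)$. Let $\Theta$ be the set of $\theta\ne0$ at which the test is not exponentially suboptimal. We may assume that $\Theta$ is nonempty. By Proposition \ref{prop:witness} and \eqref{eq:witness}, each $\theta\in\Theta$ has a coefficient $a_\theta$ such that $\nabla_\theta(\log f+a_\theta U)$ is constant.

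Difference operators commute, so $(a_\theta-a_{\theta'})\nabla_\theta\nabla_{\theta'}U=0$ for $\theta,\theta'\in\Theta$. The signed measure $\nu$ with density $\nabla_\theta\nabla_{\theta'}f$ has total mass zero, and its Fourier transform is not identically zero near the origin. Therefore
\[
\int\nabla_\theta\nabla_{\theta'}U\,d\nu=\iint|x-y|^q\,d\nu(x)\,d\nu(y)=-2\|\mu(\nu)\|^2\ne0.
\]
Hence all the $a_\theta$ have a common value $a$. The set $\Gamma$ of $\theta$ for which $\nabla_\theta(\log f+aU)$ is constant is a closed subgroup containing $\Theta$. It remains to show that $\Gamma\ne\R^d$.

Suppose that $\Gamma=\R^d$. By continuity, $\log f(z)+aU(z)=b\cdot z+\text{const}$ for some vector $b$. Integrating $\nabla_\theta\log f$ against $P$ and against $P_\theta$ gives
\[
\KL(P\|P_\theta)=a\gamma^2(P,P_\theta)+b\cdot\theta,\qquad
\KL(P_\theta\|P)=a\gamma^2(P,P_\theta)-b\cdot\theta.
\]
Thus $a>0$, and $|b\cdot\theta|\le a\gamma^2(P,P_\theta)$ for all $\theta$. We also have
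\[
\gamma(P,P_\theta)\le\E\|\varphi(Z)-\varphi(Z+\theta)\|=|\theta|^{q/2}.
\]
This forces $b=0$, by letting $|\theta|\to\infty$ if $q<1$ and $\theta\to0$ if $q>1$. For $q=1$, put $\zeta=Z-Z'$. By dominated convergence,
\[
2\gamma^2(P,P_\theta)=\E\bigl(|\zeta+\theta|+|\zeta-\theta|-2|\zeta|\bigr)=o(|\theta|)\quad\text{as }\theta\to0,
\]
so again $b=0$. The law of $a^{1/q}Z$ is therefore matched. By Theorem \ref{thm:matched} it is a translate of $P^{(q)}$, contrary to the assumption.
\end{proof}

\begin{proof}
(\textbf{Theorem \ref{thm:bounded}}) The witness is $\nabla_\theta(\kappa*f)\ne0$, and $|\kappa*f|\le\kappa(0)$. Suppose that $\nabla_\theta\log f=a\nabla_\theta(\kappa*f)+b$. Then $f(z+j\theta)\ge ce^{jb}f(z)$ for all $z$ and all $j\in\mathbb Z$. So $\sum_{j\in\mathbb Z}f(z+j\theta)=\infty$ everywhere. This is impossible, as the integral of this sum over the slab $\{0\le z\cdot\theta<|\theta|^2\}$ equals one. Hence Proposition \ref{prop:witness} applies.

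The median bandwidth is a symmetric function of the data. It converges in probability to a positive constant, since $M$ has a positive density. The corresponding Gaussian kernels converge uniformly to a fixed Gaussian kernel. Thus \eqref{eq:couple} remains true if the statistic for $\mathbf Z$ uses the median bandwidth and the statistic for $\mathbf Z''$ uses its limit. The rest of that proof is unchanged.
\end{proof}

\begin{proof}
(\textbf{Theorem \ref{thm:dcov}}) The joint density is $p(x,y)=f(x)g(y-Bx)$, where $f$ and $g$ are the densities of $X$ and $\varepsilon$. The variables $X$ and $Y$ are dependent, so $C_{XY}\ne0$. Let $\mathcal U$ be the span of the products $a(x)b(y)$, where $a$ and $b$ are continuous, compactly supported and have integral zero. Put $w(x,y)=\langle C_{XY},\varphi(x)\otimes\psi(y)\rangle$, and define on $\mathcal U$
\[
L_1(u)=\iint uw,\qquad L_2(u)=\iint u\log p.
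\]

We claim that $L_1$ and $L_2$ are linearly independent. A continuous function that annihilates $\mathcal U$ is the sum of a function of $x$ and a function of $y$. The function $w$ is not of this form, because it is nonzero and vanishes when $x=0$ or $y=0$. So $L_1\ne0$. Nor is $\log p$ of this form, so $L_2(a\otimes b)\ne0$ for some $a,b$. Put $a_t=a(\cdot-t)$ and $b_t=b(\cdot-Bt)$. Then $L_2(a_t\otimes b_t)$ does not depend on $t$. Neither do the norms of the embeddings $\mu(a_t)$ and $\mu(b_t)$. For each $z$, since $\int a=0$,
\[
\langle\mu(a_t),\varphi(z)\rangle=\frac12\int a(x)\bigl(|x+t|^q-|x+t-z|^q\bigr)\,dx=O(|t|^{q-2})\quad\text{as }|t|\to\infty.
\]
So $\mu(a_t)\to0$ weakly. As $C_{XY}$ is a compact operator, $L_1(a_t\otimes b_t)=\langle C_{XY},\mu(a_t)\otimes\mu(b_t)\rangle\to0$. This proves the claim.

Choose $u\in\mathcal U$ with $L_1(u)>0>L_2(u)$. For small $\epsilon>0$, the density $p'=p+\epsilon u$ has the same marginals as $p$. At $\epsilon=0$, the derivatives of $\|C_{XY}\|^2$ and of the mutual information are $2L_1(u)$ and $L_2(u)$. We fix $\epsilon$ so that $p'$ has a larger distance covariance than $p$, and a mutual information $I'$ smaller than the mutual information $I$ of $p$.

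We now argue as for Proposition \ref{prop:witness}. Draw an independent sample from $p'$. Reorder its two coordinates separately, so that their features approach those of the original sample in mean square. By the Cauchy--Schwarz inequality, the permuted statistics of the two samples differ by $o_P(1)$, uniformly over permutations. With probability tending to one, the $p$-value of the original sample is thus at least that of the new sample. By \eqref{eq:BR}, it is at least $e^{-NI_1}$ with probability tending to one, for any fixed $I_1\in(I',I)$.

Finally, choose finite partitions of the two spaces whose product has $K$ cells and retains mutual information greater than $I_1$. Let $\hat I$ be the empirical mutual information of the resulting table. Under independence, $\hat I$ is at most the relative entropy of the empirical table with respect to the true one. So $\Pr(\hat I\ge t)\le(N+1)^Ke^{-Nt}$ by the method of types \citep[Section 2.1]{DZ98}. Hence $\min(1,(N+1)^Ke^{-N\hat I})$ is a valid $p$-value, and its exponent under $p$ exceeds $I_1$.
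\end{proof}

\end{document}
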